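\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\thm}[2]{\bigskip\noindent\textbf{#1.} \textit{#2}\bigskip}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\medskip}

\begin{document}

\begin{center}
{\Large Subsample Least Squares with an Unknown Choice-Error Distribution:
Outcome-Blind Weights Lose the Root-$N$ Minimax Rate at Four Unordered Treatments}\medskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Effects of multiple treatments are often estimated by weighting the outcomes $Y$, with weights built from the covariates $X$ and the treatment $D$ alone. Propensity score matching, inverse probability weighting and the subsample least squares estimator (OLS) are all ``outcome-blind'' in this sense. This paper asks how robust such estimators can be to the error distribution of a linear-index choice model for $D$, given overlap and bounded conditional moments but no model for $Y$. For ordinal treatments, and for up to three unordered ones, outcome-blind weights attain the error $(\log N/N)^{1/2}$ uniformly over all error distributions. For four or more unordered treatments and three covariates with alternative-specific slopes, every outcome-blind estimator has worst-case error at least of order $N^{-2/5}$, even in an arbitrarily small $\chi^2$-neighborhood of the multinomial logit. This rate is sharp up to logarithms on every $\chi^2$-ball. Yet a subsample OLS whose centering depends nonlinearly on the outcomes is $\sqrt N$-consistent uniformly over all error distributions, for any fixed number of treatments.\bigskip

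\noindent\textbf{Running Head}: When the weights must look at the outcomes.

\section{Introduction}

Consider a treatment $D=0,1,\dots,J$ with dummies $D_j\equiv1[D=j]$, covariates $X$, potential outcomes $Y^j$ satisfying $D_j\amalg Y^j|X$, and the observed outcome $Y=\sum_jD_jY^j$. When the effects $\mu_j(X)\equiv E(Y^j-Y^0|X)$ vary with $X$, each slope in the OLS of $Y$ on $(D_1,\dots,D_J,X)$ generally mixes the effects of all treatments (Goldsmith-Pinkham et al.\ 2024; Lee 2023). The remedy of Lee (2023), which builds on Robins et al.\ (1992), is to keep two categories at a time. Fix $d\ge1$ and define
\[
S\equiv D_0+D_d,\qquad \pi_j(X)\equiv E(D_j|X),\qquad p\equiv\frac{\pi_d}{\pi_0+\pi_d},\qquad h\equiv\frac{\pi_0\pi_d}{\pi_0+\pi_d}.
\]
For any centering function $G_X$ and any type of $Y$, the OLS of $Y-G_X$ on $D_d-p(X)$ in the subsample $S=1$ estimates the overlap-weight average
\begin{equation}
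\beta_d\equiv E\{h(X)\mu_d(X)\}/E\{h(X)\}. \tag{1.1}
\end{equation}

No outcome model is needed, so everything rests on $p(X)$. Lee obtains it from one of the two standard choice models, in which $\varepsilon\amalg X$:
\begin{align}
\text{ordinal:}\quad &D=\textstyle\sum_{j=1}^J1[\tau_j\le X'\alpha+\varepsilon],\qquad \tau_1\le\dots\le\tau_J; \tag{1.2}\\
\text{multinomial:}\quad &D=\arg\max_{0\le j\le J}\,(W_j'\alpha+\varepsilon_j),\qquad W_0\equiv0,\ \varepsilon_0\equiv0. \tag{1.3}
\end{align}
Here each $W_j$ is a known function of $X$, and $\alpha\in\mathbb R^\nu$. The distribution $F$ of $\varepsilon$ is taken to be that of the ordered probit or the multinomial logit, although there is seldom a reason to believe in either. To limit the damage from misspecification, Lee takes $G_X$ to be a regression of $Y$ on the fitted indices. In Lee's simulations this reduces the bias from a wrong $F$ but does not remove it. Can the assumption on $F$ be dropped altogether, while keeping the $\sqrt N$ rate and leaving $Y$ unmodeled?

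Given an iid sample of size $N$, call an estimator \emph{outcome-blind} if
\begin{equation}
\hat\beta=\sum_{i=1}^N\gamma_iY_i,\qquad\text{each $\gamma_i$ being an arbitrary function of }(X_l,D_l)_{l=1}^N. \tag{1.4}
\end{equation}
All the versions of the subsample OLS that Lee implements are outcome-blind. So are OLS with any prespecified controls, matching, subclassification, and inverse probability, overlap and balancing weights, however the propensity score is learned from $(X,D)$. So is double-debiasing with a series or kernel outcome regression, unless $Y$ is used to tune it. Fixing the comparison before seeing the outcomes is also a widely held principle of study design (Rubin 2008).

\textit{This paper shows that, for outcome-blind estimators, the answer depends on the number of unordered treatments, and it finds the price of being outcome-blind.} Under the overlap and moment conditions (2.1) below, the best worst-case root mean squared errors (RMSE) for $\beta_d$ are as follows, up to logarithmic factors in the middle column.

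\begin{center}
\begin{tabular}{lcc}
\hline\hline
Model for $D$ & Outcome-blind & Any estimator\\ \hline
Ordinal, any $J$, any $F$ & $N^{-1/2}$ & $N^{-1/2}$\\
Multinomial, $J\le2$, any $F$ & $N^{-1/2}$ & $N^{-1/2}$\\
Multinomial, $J\ge3$, $F$ in a $\chi^2$-ball around logit & $N^{-2/5}$ & $N^{-1/2}$\\
Multinomial, $J\ge3$, any $F$ & at least $N^{-2/5}$ & $N^{-1/2}$\\ \hline\hline
\end{tabular}
\end{center}

\noindent The $N^{-2/5}$ lower bound requires three covariates with alternative-specific slopes, as in the usual multinomial propensity score. The upper bounds allow any distribution of $X$, and they need neither smoothness of the outcome regression nor identification of $\alpha$. Thus, with four unordered treatments, no improvement of the first stage can make an outcome-blind estimator uniformly $\sqrt N$-consistent. On $\chi^2$-balls the exponent drops once, from $1/2$ to $2/5$, and further treatments or covariates do not lower it again.

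Earlier work gives conditions under which outcome-blind estimators are $\sqrt N$-consistent. For binary $D$, Hirano et al.\ (2003) use a smooth nonparametric propensity score, and Xu and Otsu (2022) use a monotone one together with smoothness conditions. The classical lower bounds (Robins and Ritov 1997; Robins et al.\ 2009) concern models so large that \emph{no} estimator is uniformly $\sqrt N$-consistent. Closest to this paper are Wang and Shah (2024), for a sparse logistic propensity score, and Gu (2026), for general function classes. They remove the first-order bias without an outcome model, by balancing imputed outcomes against the outcomes of another sample. Our Theorem 4 adapts their device to $\beta_d$ and to (1.2)--(1.3). Our main contribution is Theorems 1--3, which show when such a use of the outcomes is unavoidable in choice models, and how much is lost without it.

Section 2 states the lower bound. Section 3 constructs three estimators that attain the upper bounds in the table. Section 4 concludes, and the theorems are proved in the appendix.

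\section{Outcome-Blind Weights with Four or More Categories}

Fix $J$, $\nu$ and a constant $0<c_0\le1/(4J+4)$. We assume throughout that
\begin{equation}
\pi_0(X)+\pi_d(X)\ge c_0,\qquad E\{h(X)\}\ge c_0,\qquad E(Y^4|X,D)\le1. \tag{2.1}
\end{equation}
The last bound fixes the scale of $Y$. The score $p(X)$ may come arbitrarily close to $0$ or $1$. Ties in (1.3) go to the smallest $j$.

Let $\mathcal O$ be the set of all distributions satisfying (1.2) and (2.1). Let $\Lambda$ be the logit distribution of $(\varepsilon_1,\dots,\varepsilon_J)$, that is, the law of $(e_j-e_0)_{j=1}^J$ for iid standard Gumbel variables $e_0,\dots,e_J$. Let $\mathcal M_\eta$ be the set of all distributions satisfying (1.3), (2.1) and
\begin{equation}
\chi^2(F,\Lambda)\equiv\int(dF/d\Lambda-1)^2\,d\Lambda\le\eta. \tag{2.2}
\end{equation}
In $\mathcal M_\infty$, $F$ is unrestricted. The density of $\Lambda$ is bounded below by $ce^{-C\|\varepsilon\|}$. Hence every nonsingular multinomial probit satisfies (2.2) for some finite $\eta$, as does every bounded density with bounded support.

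\thm{THEOREM 1}{Let $J\ge3$ and $0<\eta\le\infty$. Suppose that three of the covariates enter each index $W_j'\alpha$, $j=1,\dots,J$, linearly with unrestricted alternative-specific slopes. There is $c=c(J,\eta)>0$ such that, for every $N$ and every outcome-blind $\hat\beta$,
\begin{equation}
\sup_{\mathcal M_\eta}\ \big[E\,\mathrm{dist}\{\hat\beta,\ [\inf_x\mu_d(x),\sup_x\mu_d(x)]\}^2\big]^{1/2}\ \ge\ cN^{-2/5}. \tag{2.3}
\end{equation}
In particular, the worst-case RMSE for $\beta_d$ is at least $cN^{-2/5}$. This remains true if it is known that the three covariates are uniform on $[0,1]^3$, that $\pi_j\ge1/(2J+2)$ for all $j$, and that $|Y|\le1$ and $Var(Y|X,D)\ge1/4$.}

\textbf{Remark 1.} Changing the estimand does not help. The bound (2.3) applies to $E\{\mu_d(X)\}$, to the effect on the treated, and to every other average of $\mu_d(X)$ with nonnegative weights. The proof also shows that weights with $E\sum_i\gamma_i^2=O(1/N)$, the usual variance order, have worst-case \emph{bias} at least of order $N^{-2/5}$.\medskip

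\textbf{Remark 2.} The idea of the proof is as follows. With four alternatives, there is a two-parameter family of pairs $(\alpha,F)$ that give the same choice probabilities, while the direction of $W_d'\alpha$ varies. Ripples in the error density then change $\pi_d$ by $\pm\delta$ on about $1/\delta$ slabs orthogonal to that direction. For $\delta=N^{-2/5}$, the data $(X,D)$ do not reveal the direction. Outcome-blind weights must therefore guard against all directions. These span about $\delta^{-3}=N^{6/5}$ dimensions, and guarding against them costs a standard deviation of $\delta^{-3/2}/N=N^{-2/5}$. But a ripple causes bias only if $Y$ ripples along with it, and in that case $Y$ reveals the direction.

Random signs on small bumps come from Ingster (1987) and Robins et al.\ (2009). That ridge functions of unknown direction defeat fixed linear spaces is due to Barron (1993), and Derumigny and Schmidt-Hieber (2023) use changes of measure to trade bias against variance. Here the weights may depend on $(X,D)$ in any nonlinear way, and the direction has to be hidden within a random utility model.\medskip

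\textbf{Remark 3.} Corrections of fixed order in $Y$ do not help either. Let $\hat\beta$ be a polynomial of degree $k\ge1$ in $(Y_1,\dots,Y_N)$, with coefficients depending on $(X_l,D_l)_{l=1}^N$, and let $\rho$ be its worst-case RMSE on $\mathcal M_\eta$. The $L^2$-valued polynomial $t\mapsto\hat\beta(tY)-t\beta_d$ has norm at most $\rho$ on $[-1,1]$. By Bernstein's inequality for polynomials, applied to its inner products with unit vectors, its derivative at $0$ has norm at most $k\rho$. That derivative is the error of an outcome-blind estimator. So $\rho\ge cN^{-2/5}/k$ in the setting of Theorem 1, and the $\sqrt N$ rate requires degree at least of order $N^{1/10}$.

\section{Subsample Estimators for Unknown Error Distributions}

Write $P_n$ for an average over $n$ observations. The first two estimators have the form
\begin{equation}
\tilde\beta_d\equiv\frac{P_n\{S(D_d-\tilde p)Y\}}{\max[P_n\{S(D_d-\tilde p)D_d\},\ c_0]}, \tag{3.1}
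\end{equation}
with scores $\tilde p_i$ computed without the outcomes. Both are therefore outcome-blind. Let $\Pi_j$ be the set of all functions $\pi_j(\cdot)$ generated by the model in use, (1.2) or (1.3), as its parameters and $F$ vary freely. Constants $C$ depend only on $(J,\nu,c_0)$, and also on $\eta$ in Theorem 3. The sample size is assumed to exceed such a constant.

\subsection{Ordinal Treatments and Three Unordered Categories}

The first estimator pairs subjects with similar choice probabilities. As $\alpha$ need not be identified, we measure the imbalance of a pairing directly.

Set aside $n\equiv2\lfloor N/4\rfloor$ observations for (3.1). On the others, compute the least squares fit $\hat\pi_j$ of $D_j$ over $\Pi_j$ for $j=0,d$. Put $\hat s\equiv\max(\hat\pi_0+\hat\pi_d,c_0)$ and $\hat p\equiv\hat\pi_d/\hat s$.

For $a\in\mathbb R^\nu$, consider the sets $\{i:X_i'a>t\}$ in the ordinal model, or $\{i:(W_{ji}-W_{ki})'a>t\}$ in the multinomial model, for all $t,j,k$. Let $M_a$ be a partition of the $n$ subjects into pairs that minimizes the largest number of pairs split by one such set, with a fixed rule for ties.

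For a pair $(i,l)$, define a ranking $r_a(i,l)=(r_0,\dots,r_J)'$ of the alternatives by the numbers $0,\dots,J$. In the multinomial model, $r_j$ is the rank of $(W_{ji}-W_{jl})'a$ in increasing order, with ties broken by $j$. In the ordinal model, $r_j=j$ if $X_i'a\ge X_l'a$, and $r_j=J-j$ otherwise. With $\mathbf D_i\equiv(D_{0i},\dots,D_{Ji})'$, choose
\begin{equation}
\hat M\in\arg\min_{M\in\{M_a:\,a\in\mathbb R^\nu\}}\ \max_{a}\,T(M,a),\qquad T(M,a)\equiv\sum_{(i,l)\in M}r_a(i,l)'(\mathbf D_i-\mathbf D_l). \tag{3.2}
\end{equation}
With $i^*$ denoting the partner of $i$ in $\hat M$, set
\begin{equation}
\tilde p_i\equiv\hat p(X_i)+S_{i^*}\{D_{di^*}-\hat p(X_i)\}/\hat s(X_i). \tag{3.3}
\end{equation}

\thm{THEOREM 2}{The outcome-blind estimator (3.1) with (3.3) has RMSE at most $C(\log N/N)^{1/2}$, uniformly over $\mathcal O$ for any $J$, and uniformly over $\mathcal M_\infty$ for $J\le2$.}

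The statistic $T$ is a rank correlation in the spirit of Han (1987), and its interpretation uses the choice inequalities of Pakes and Porter (2024). Three alternatives have two indices, and $n$ points in a plane can be paired so that each half-plane splits only $O(\sqrt n)$ pairs. This is the one place where $J\le2$ is used.

\subsection{Any Number of Unordered Categories}

For larger $J$, we replace pairing by ridge regression on the choices that logit agents would make. Take $n=N$, and carry out the following separately for $j=0$ and $j=d$.

Let $Q_a(\varepsilon)\in\{0,1\}^N$ indicate the subjects who would choose $j$ if all had coefficient $a$ and the same error $\varepsilon$. Define
\begin{equation}
K_a\equiv\int Q_aQ_a'\,d\Lambda,\qquad A_a\equiv K_a(K_a+\lambda I)^{-1},\qquad\lambda\equiv N^{1/5}, \tag{3.4}
\end{equation}
and let $\Delta_a$ be the diagonal part of $A_a$. By the logit formula, the $(i,l)$ entry of $K_a$ is
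\[
\Big[\sum_{k=0}^J\exp\max\{(W_{ki}-W_{ji})'a,\ (W_{kl}-W_{jl})'a\}\Big]^{-1}.
\]
Let $t_1,\dots,t_{N-1}$ be the standard logistic quantiles of orders $1/N,\dots,(N-1)/N$. Let $\mathcal A$ contain one $a$ for each attainable sign pattern of the numbers $(W_{ki}-W_{ji})'a-t_r$, over all $k,i,r$. With $y\equiv(D_{j1},\dots,D_{jN})'$, set
\begin{equation}
\hat a\in\arg\min_{a\in\mathcal A}\ y'(I+\Delta_a)(I-A_a)y,\qquad\tilde\pi_j\equiv A_{\hat a}y. \tag{3.5}
\end{equation}
The term in $\Delta_a$ corrects for heteroskedasticity, much as in Kline et al.\ (2020).

Fix a compactly supported $C^2$ function $\bar p$ on $\mathbb R^2$ that equals $z_d/(z_0+z_d)$ when $z_0,z_d\ge0$ and $c_0\le z_0+z_d\le1$. Put $\tilde p_i\equiv\bar p(\tilde\pi_{0i},\tilde\pi_{di})$.

\thm{THEOREM 3}{For any $J$ and $\eta<\infty$, the outcome-blind estimator (3.1) with these scores has RMSE at most $CN^{-2/5}(\log N)^{J/2}$, uniformly over $\mathcal M_\eta$. Hence, in the setting of Theorem 1, the outcome-blind minimax rate is $N^{-2/5}$ up to logarithms for every $0<\eta<\infty$.}

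The estimator does not use the value of $\eta$.

\subsection{Subsample OLS with Balanced Centering}

To recover the $\sqrt N$ rate we keep Lee's OLS and change the centering. Its first-order bias is the average of $S(p-\hat p)(Y-G)$. Following Wang and Shah (2024) and Gu (2026), we choose numbers $G_i$ that make this average small for every plausible $p$.

Let $B\equiv\lceil\log N\rceil$ and $n\equiv\lfloor N/(B+2)\rfloor$. Form two auxiliary blocks $I,II$ and $B$ working blocks $b=1,\dots,B$, each of size $n$. Write $P_I,P_{II},P_b$ for their averages, and $P_w\equiv B^{-1}\sum_bP_b$.

Let $\hat p$ minimize $P_I\{S(D_d-g)^2\}$ over
\[
\mathcal G\equiv\{\pi_d/\max(\pi_0+\pi_d,c_0):\ \pi_0\in\Pi_0,\ \pi_d\in\Pi_d\},
\]
and let $\hat{\mathcal G}\equiv\{g\in\mathcal G:P_I\{S(g-\hat p)^2\}\le n^{-1/4}\}$. Let $\hat m$ be any $[-1,1]$-valued guess of $m(X)\equiv E(Y|X,S=1)$ computed from block $I$; the choice $\hat m=0$ is allowed. In block $b$, choose $G_i\in[-1,1]$ for the subjects with $S_i=1$ by minimizing the convex function
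\begin{gather}
P_b\{S(G-\hat m)^2\}+(\sqrt N\log N)\,H_b(G), \tag{3.6}\\
H_b(G)\equiv\sup_{g\in\hat{\mathcal G}}\big|P_b\{S(g-\hat p)G\}-P_{II}\{S(g-\hat p)Y\}\big|. \notag
\end{gather}
The estimator is the subsample OLS of $Y-G$ on $D_d-\hat p$, with a guarded denominator:
\begin{equation}
\hat\beta_d\equiv P_w\{S(D_d-\hat p)(Y-G)\}/\hat h,\qquad\hat h\equiv\max[P_w\{S(D_d-\hat p)^2\},\ c_0/2]. \tag{3.7}
\end{equation}
Its usual heteroskedasticity-robust variance estimator is
\[
\hat\Omega\equiv P_w(\hat\zeta^2)/\hat h^2,\qquad\hat\zeta\equiv S(D_d-\hat p)\{Y-G-\hat\beta_d(D_d-\hat p)\}.
\]

\thm{THEOREM 4}{Let $J$ be arbitrary, and let the model be $\mathcal O$ or $\mathcal M_\infty$.
(i) The RMSE of $\hat\beta_d$ is at most $CN^{-1/2}$, uniformly over the model.
(ii) $\sqrt{nB}(\hat\beta_d-\beta_d)/\hat\Omega^{1/2}\to^dN(0,1)$, uniformly over the distributions in the model with $Var(Y|X,D)\ge c_0$.
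(iii) If $E\{S(\hat m-m)^2\}\to0$, then $\hat\beta_d$ is asymptotically linear with the influence function
\[
S(D_d-p)\{Y-m-\beta_d(D_d-p)\}/E\{h(X)\}
\]
of the infeasible double-debiased OLS that uses the true $p$ and $m$.}

Parts (i) and (ii) cover all the distributions used to prove Theorem 1. The gap between $N^{-2/5}$ and $N^{-1/2}$ is therefore due to the restriction (1.4) alone.

\section{Conclusions}

Under a linear-index choice model and (2.1), the subsample OLS can dispense with both the error distribution and an outcome model at no cost in rate. For ordinal treatments, and for up to three unordered ones, outcome-blind weights come within a factor $\sqrt{\log N}$ of doing the same. With four or more unordered treatments and three covariates with alternative-specific slopes they cannot, and their minimax exponent on $\chi^2$-balls around the logit is $2/5$. In that case a researcher can still commit in advance to a rule such as (3.6), but cannot fix the weights in advance without losing the rate.

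These are worst-case results: the unfavorable distributions change with $N$, and $\alpha$ is weakly identified at them. The exact outcome-blind rate for $J\ge3$ and completely unrestricted $F$ remains open. The estimators in Section 3 search over index coefficients, which is costly when $\nu$ is large, and their finite-sample performance has not been studied here.

\bigskip
\begin{center}{\Large APPENDIX}\end{center}

\head{Proof for Theorem 1}

Relabel the alternatives so that $d=1$. Let $X$ be uniform on $[0,1]^3$; any further covariates are held constant and get zero slopes. Constants depend only on $J$ and $\eta$. Put $\delta\equiv1/\lceil N^{2/5}\rceil$.

\medskip\emph{Step 1: indices.} For $\theta=(\theta_2,\theta_3)\in[0,1]^2$, let $t_\theta(x)\equiv x_1+\theta_2x_2+\theta_3x_3$ and
\[
v_1\equiv t_\theta,\qquad v_l\equiv x_l+\theta_lt_\theta\ \ (l=2,3),\qquad v_j\equiv0\ \text{ otherwise}.
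\]
All $v_j$ lie in $[0,4]$. Take $W_j'\alpha=av_j(X)$, where $0<a\le1/5$ will be fixed below.

Define symmetric weights $b_{jl}$ by
\[
b_{01}\equiv1-\sum_{l=2,3}\theta_l(1-\theta_l)\ge\tfrac12,\qquad b_{0l}\equiv1-\theta_l,\qquad b_{1l}\equiv\theta_l\quad(l=2,3),
\]
with all others zero. Then
\begin{equation}
\sum_lb_{jl}(v_j-v_l)=\bar x_j,\qquad(\bar x_0,\dots,\bar x_J)\equiv(-x_1-x_2-x_3,\ x_1,\ x_2,\ x_3,\ 0,\dots,0). \tag{A.1}
\end{equation}
Indeed, for $j=2,3$ the sum is $v_j-\theta_jv_1=x_j$. For $j=1$ it is $b_{01}t_\theta+\sum_{l=2,3}\theta_l\{(1-\theta_l)t_\theta-x_l\}=x_1$. The sums add to zero over $j$, which gives the case $j=0$.

\medskip\emph{Step 2: error distributions.} We describe a law of $\varepsilon$ through the differences $(\varepsilon_k-\varepsilon_j)_{k\ne j}$ for some $j$. This is a linear change of variables that preserves volume.

Under the law $H_j$, these differences are independent and uniform on $[-2,-1]$, so $j$ is always chosen. Under the law $H_{jl}$, $j<l$, the same holds except that $(\varepsilon_j-\varepsilon_l)/a$ is uniform on $[-5,5]$. Then $l$ is chosen with probability $1/2+(v_l-v_j)/10$, and $j$ is chosen otherwise. Since $\sum_lb_{jl}\le3$, the following is a probability law:
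\[
H\equiv\frac1{2(J+1)}\Big\{\sum_{j<l}b_{jl}H_{jl}+\sum_j\Big(2-\tfrac12\sum_lb_{jl}\Big)H_j\Big\}.
\]

Let $\mathcal N$ be the event that the two largest of $\varepsilon_0,\dots,\varepsilon_J$ differ by at most $5a$. Under $\Lambda$ each difference is logistic, so $0<w\equiv\Lambda(\mathcal N)\le Ca$. Outside $\mathcal N$ the choice does not depend on $x$, and by symmetry each alternative receives $\Lambda$-mass $(1-w)/(J+1)$ there. By (A.1), the law $F\equiv\Lambda(\cdot\cap\mathcal N^c)+wH$ gives the choice probabilities
\begin{equation}
\pi_j^*(x)=\frac1{J+1}+\kappa\bar x_j,\qquad\kappa\equiv\frac w{20(J+1)}. \tag{A.2}
\end{equation}
These do not depend on $\theta$.

Next we add ripples. Fix a nonzero $C^1$ function $\phi$ supported on $[0,1]$ with $\int\phi=0$ and derivative bounded by $1/2$. Then $|\phi|\le1/4$. Let $\rho_0\equiv\int\phi^2$. For $\omega=(\theta,U,\sigma)$, with $U\in[0,1]$ and signs $\sigma_r=\pm1$, define
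\[
g(z)\equiv\delta\sum_{r=-1}^{3/\delta}\sigma_r\,\phi(z/\delta-r-U),\qquad m_\omega(x)\equiv g\{t_\theta(x)\}/\delta.
\]
In $H_{01}$, give $(\varepsilon_0-\varepsilon_1)/a$ the distribution function $1/2+\{z+g(z)/b_{01}\}/10$ on $[-5,5]$. This is legitimate, since $g(\pm5)=0$ and the implied density lies in $[0,1/5]$. Call the resulting error law $F_\omega$. Its choice probabilities are
\begin{equation}
\pi_1=\pi_1^*+\kappa\delta m_\omega,\qquad\pi_0=\pi_0^*-\kappa\delta m_\omega,\qquad\pi_j=\pi_j^*\ \ (j\ge2). \tag{A.3}
\end{equation}
All probabilities in (A.2) and (A.3) are at least $1/(2J+2)$, so the first two conditions in (2.1) hold.

With or without ripples, $H$ has Lebesgue density at most $C/a$. It is supported on a fixed bounded set, on which the density of $\Lambda$ is bounded below. Hence the $\chi^2$-divergence of $F$ or $F_\omega$ from $\Lambda$ is
\[
\int(w\,dH/d\Lambda-1_{\mathcal N})^2d\Lambda\le Cw^2/a+2w\le Ca,
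\]
with $C$ depending only on $J$. Fix $a$ so that this is at most $\eta$. This also fixes $\kappa>0$.

\medskip\emph{Step 3: moments of the ripples.} Draw the components of $\omega$ independently: $\theta_2$ and $\theta_3$ with density $6t(1-t)$, $U$ uniform, and fair signs. Let $\tilde\omega$ be an independent copy, and let $E_\omega$ denote expectation over both. Put $q\equiv1/\pi_0^*+1/\pi_1^*\in[4,4J+4]$ and
\[
A_1\equiv\int m_\omega m_{\tilde\omega},\qquad A_2\equiv\int(m_\omega^2-\rho_0)(m_{\tilde\omega}^2-\rho_0),\qquad V\equiv\kappa^2\delta^2\int q\,m_\omega m_{\tilde\omega},
\]
with integrals over $[0,1]^3$. We claim that
\begin{gather}
E_\omega A_1^2\le C\delta^3,\qquad E_\omega V^2\le C\delta^7,\qquad E_\omega|A_2|\le C\delta\log(e/\delta), \tag{A.4}\\
E_\omega(e^{2N|V|}\,|\,\theta,U,\tilde\theta,\tilde U)\le4. \tag{A.5}
\end{gather}

Let $R(y)\equiv\int\phi(t)\phi(t+y)dt$. It is supported on $[-1,1]$, bounded by $1$, and integrates to zero. Averaging over $\sigma$ and $U$ gives
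\[
E_\omega\{m_\omega(x)m_\omega(x+z)\}=K(z)\equiv E_\omega R\{t_\theta(z)/\delta\}.
\]
Put $r\equiv\max(|z_2|,|z_3|)$. The density of $t_\theta(z)$ is Lipschitz with constant $6/r^2$. Since $\int R=0$, this gives $|K(z)|\le\min(1,6\delta^2/r^2)$. Also $K(z)=0$ unless $|z_1|\le\delta+2r$. Therefore
\[
\int_{\mathbb R^3}K^2\le C\int_0^\infty\min(1,\delta^4/r^4)(\delta+r)\,r\,dr\le C\delta^3.
\]
The first two bounds in (A.4) follow, because
\[
E_\omega A_1^2=\iint K(x-y)^2dxdy,\qquad E_\omega V^2=\kappa^4\delta^4\iint q(x)q(y)K(x-y)^2dxdy.
\]

For the third bound, $m_\omega^2-\rho_0=\psi(t_\theta/\delta-U)$, where $\psi$ is the $1$-periodic extension of $\phi^2-\rho_0$ from $[0,1]$. As $1/\delta$ is an integer, integrating over $x_1$ gives
\[
A_2=\iint\Gamma\big[\{(\theta_2-\tilde\theta_2)x_2+(\theta_3-\tilde\theta_3)x_3\}/\delta-U+\tilde U\big]dx_2dx_3,
\]
where $\Gamma(y)\equiv\int_0^1\psi(t+y)\psi(t)dt$. The function $\Gamma$ is $1$-periodic, has mean zero, and is bounded by $1$. Integrating over $x_2$ gives $|A_2|\le\min(1,\delta/|\theta_2-\tilde\theta_2|)$. The third bound follows because $\theta_2-\tilde\theta_2$ has a bounded density.

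For (A.5), condition on $(\theta,U,\tilde\theta,\tilde U)$ and write $V=\sigma'M\tilde\sigma$. The bumps of $m_\omega$ lie on disjoint slabs, each of volume at most $\delta$, and so do those of $m_{\tilde\omega}$. Since $\kappa^2q\le1/400$, each $|M_{r\tilde r}|$ is at most $\delta^2/400$ times the volume of the intersection of two slabs. These volumes are at most $\delta$ and sum to at most $1$. So the Frobenius norm satisfies
\[
\|M\|_F\le\delta^{5/2}/400\le1/(400N).
\]
By $\cosh t\le e^{t^2/2}$, replacing $\sigma$ and then $\tilde\sigma$ by standard normal vectors can only increase $Ee^{\pm2NV}$. With $s_k$ the singular values of $M$, this gives
\[
Ee^{\pm2NV}\le\prod_k(1-4N^2s_k^2)^{-1/2}\le(1-4N^2\|M\|_F^2)^{-1/2}\le2,
\]
which proves (A.5).

\medskip\emph{Step 4: outcomes.} Let $E_*$ denote expectation for $(X_i,D_i)_{i=1}^N$ under (A.2). Put $u\equiv D_1/\pi_1^*(X)-D_0/\pi_0^*(X)$, so that $E_*(u|X)=0$ and $E_*(u^2|X)=q(X)$. The likelihood ratio of (A.3) to (A.2) is
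\[
L\equiv\prod_i\{1+\kappa\delta u_im_\omega(X_i)\}.
\]
Let $L_{-i}$ omit the $i$th factor, and define
\[
Z_{1i}\equiv E_\omega\{L_{-i}m_\omega(X_i)\},\qquad Z_{2i}\equiv E_\omega[L_{-i}\{m_\omega^2(X_i)-\rho_0\}].
\]
Writing each square as an expectation over $(\omega,\tilde\omega)$ gives $E_*Z_{ki}^2=E_\omega\{A_k(1+V)^{N-1}\}$ for $k=1,2$.

Given $(\theta,U,\tilde\theta,\tilde U)$, both $A_1$ and $V$ are quadratic in independent signs. By Bonami's lemma (O'Donnell 2014, Chapter 9), their conditional $L^4$ norms are at most three times their conditional $L^2$ norms. Use $E_\omega A_1=0$, the conditional H\"older inequality with (A.5), and then the Cauchy--Schwarz inequality:
\[
E_*Z_{1i}^2\le N\,E_\omega(|A_1||V|e^{N|V|})\le18N(E_\omega A_1^2\,E_\omega V^2)^{1/2}\le CN\delta^5.
\]
Since $A_2$ does not involve the signs, (A.4) and (A.5) also give $E_*Z_{2i}^2\le C\delta\log(e/\delta)$.

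Let $\xi$ be a fair sign independent of everything else. Under $F_\omega$, define the potential outcomes by
\[
Y^j\equiv m_\omega(X)-\kappa\delta\rho_0\Big\{\frac{1[j=1]}{\pi_1^*(X)}-\frac{1[j=0]}{\pi_0^*(X)}\Big\}+\frac\xi2 .
\]
Then $|Y|\le1$ and $Var(Y|X,D)=1/4$. For every $x$,
\begin{equation}
\mu_1(x)=-\kappa\delta\rho_0q(x)\le-4\kappa\delta\rho_0. \tag{A.6}
\end{equation}
Also $E(Y_i|X_i,D_i)=m_\omega(X_i)-\kappa\delta\rho_0u_i$. Expanding the $i$th factor of $L$ yields
\[
T_i\equiv E_\omega[L\{m_\omega(X_i)-\kappa\delta\rho_0u_i\}]=(1-\kappa^2\delta^2\rho_0u_i^2)Z_{1i}+\kappa\delta u_iZ_{2i}.
\]
As $u$ is bounded and $N\le\delta^{-5/2}$,
\begin{equation}
\sum_iE_*T_i^2\le CN^2\delta^5+CN\delta^3\log(e/\delta)\le C. \tag{A.7}
\end{equation}

\medskip\emph{Step 5: conclusion.} Consider the distributions just constructed, together with the one that combines (A.2) with $Y^j=\xi$ for all $j$. All belong to $\mathcal M_\eta$ and satisfy the further restrictions in the theorem. Let $\rho$ be the supremum of the risk in (2.3) over them.

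Under the last distribution, $\mu_1=0$ and $E\hat\beta^2=E_*\sum_i\gamma_i^2$. So $E_*\sum_i\gamma_i^2\le\rho^2$. Under the distribution indexed by $\omega$, (A.6) gives $E\hat\beta\le-4\kappa\delta\rho_0+\rho$. The average of $E\hat\beta$ over $\omega$ equals $E_*\sum_i\gamma_iT_i$, which is at least $-C\rho$ by (A.7) and the Cauchy--Schwarz inequality. Hence $(1+C)\rho\ge4\kappa\rho_0\delta\ge2\kappa\rho_0N^{-2/5}$. \hfill$\square$

\head{Two Lemmas for the Upper Bounds}

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $Pf$ for the population mean of $f$. Suprema are taken to be measurable and minimizers are selected measurably, as usual. We use repeatedly that $k$ affine functions on $\mathbb R^\nu$ have at most $(Ck)^\nu$ sign patterns.

Each member of $\Pi_j$ is a mixture of indicators of intersections of at most $J+1$ half-spaces in the regressors. These sets form a Vapnik--Chervonenkis class. The entropy bound for closed convex hulls of such classes (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.6.9) gives $q=q(J,\nu)\in(0,2)$ such that $\mathcal F=\Pi_j$ satisfies
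\begin{equation}
\sup_Q\ \log\mathcal N\{t,\mathcal F,L^2(Q)\}\le Ct^{-q}\qquad(t>0). \tag{A.8}
\end{equation}
Here $\mathcal N$ is the covering number and $Q$ ranges over finitely supported laws. The bound is preserved by Lipschitz functions of finitely many members. In particular it holds for $\mathcal G$, and for the differences and squared losses used below.

\thm{LEMMA 1}{Let $\mathcal F$ be uniformly bounded and satisfy (A.8), and put $Z\equiv\sup_{f\in\mathcal F}|(P_n-P)(f\xi)|$. (a) If $P\xi^2\le C$, then $\|Z\|_2\le Cn^{-1/2}$. (b) If $P\xi^4\le C$ and $\sup_fP(f^2\xi^2)\le Cn^{-1/4}$, then $\|Z\|_2\le Cn^{-1/2-\iota}$, where $\iota\equiv(2-q)/16$.}

\emph{Proof.} Let $\hat\sigma^2\equiv\sup_fP_n(f^2\xi^2)$. Apply symmetrization and Dudley's entropy bound (van der Vaart and Wellner 1996, Lemma 2.3.1 and Corollary 2.2.5), using (A.8) with $Q\propto\xi^2P_n$. Together with H\"older's inequality, this gives
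\[
nEZ^2\le C\,E\{\hat\sigma^{2-q}(P_n\xi^2)^{q/2}\}\le C(E\hat\sigma^2)^{1-q/2}(P\xi^2)^{q/2}.
\]
Part (a) follows from $\hat\sigma^2\le CP_n\xi^2$. In case (b), part (a) applied to $f^2$ and $\xi^2$ gives $E\hat\sigma^2\le Cn^{-1/4}$. \hfill$\square$

\thm{LEMMA 2}{Suppose that the $\tilde p_i$ depend only on $(X_l,D_l)_{l=1}^N$, that $|\tilde p_i|\le C$, and that
\begin{equation}
\|P_n\{g(X,D)(\tilde p-p)\}\|_2\le\rho\quad\text{for each fixed $g$ with }|g|\le1. \tag{A.9}
\end{equation}
Then (3.1) has RMSE at most $C(\rho+n^{-1/2})$.}

\emph{Proof.} Conditioning on $(X,S)$ shows that $E\{S(D_d-p)Y\}=E(h\mu_d)$ and $E\{S(D_d-p)D_d\}=Eh$. The corresponding sample averages are within $Cn^{-1/2}$ of these values in $L^2$.

Now replace $p$ by $\tilde p$. By (A.9) with $g=D_d$, the second average moves by at most $\rho$. For the first, apply (A.9) with $g=S\,E(Y|X,D)$. What remains is an average of bounded multiples of $Y_i-E(Y_i|X_i,D_i)$. Given all $(X_l,D_l)$, it has mean zero and variance at most $C/n$. The claim follows from $Eh\ge c_0$ and $|\beta_d|\le2$. \hfill$\square$

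\head{Proof for Theorem 2}

Condition on all covariates and on the observations used for $\hat\pi_j$. Let $\boldsymbol\pi_i\equiv E(\mathbf D_i|X_i)$, and define the imbalance of a pairing by
\[
I(M)\equiv\sum_{(i,l)\in M}\|\boldsymbol\pi_i-\boldsymbol\pi_l\|_{\ell_1}.
\]

\emph{A good pairing exists.} Any even number $n$ of points in the plane can be paired so that every half-plane splits at most $C\sqrt n$ pairs (Chazelle and Welzl 1989; Matou\v sek 1999, Section 5.4). General position is not needed, since a subset cut out by a half-plane is still cut out by one after a small perturbation of the points. The sets defining $M_\alpha$ are cut out by half-planes in the space of the one or two indices. So each splits at most $C\sqrt n$ pairs of $M_\alpha$.

Give all subjects the same $\varepsilon$. Two partners can choose differently only if they disagree on one of the $J$ threshold comparisons in (1.2), or on one of the at most three utility comparisons in (1.3). Each comparison defines one of the sets above, or its complement. Integrating over $\varepsilon$ gives
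\begin{equation}
I(M_\alpha)\le C\sqrt n. \tag{A.10}
\end{equation}

\emph{The criterion measures imbalance.} For a pair $(i,l)$, let $\mathcal T_k$ be the set of alternatives with rank at least $k$ in $r_\alpha(i,l)$, and put
\[
\Delta_k\equiv\sum_{j\in\mathcal T_k}\{\pi_j(X_i)-\pi_j(X_l)\}.
\]
For fixed $\varepsilon$, a choice in $\mathcal T_k$ at $X_l$ implies a choice in $\mathcal T_k$ at $X_i$. This is immediate in (1.2). In (1.3), moving from $X_l$ to $X_i$ weakly raises the advantage of the chosen alternative over every alternative outside $\mathcal T_k$. Thus $\Delta_k\ge0$, and $\Delta_0=\Delta_{J+1}=0$.

The coordinates of $\boldsymbol\pi_i-\boldsymbol\pi_l$ are the differences $\Delta_k-\Delta_{k+1}$. Hence
\[
\|\boldsymbol\pi_i-\boldsymbol\pi_l\|_{\ell_1}\le2\sum_{k=1}^J\Delta_k=2\,r_\alpha(i,l)'(\boldsymbol\pi_i-\boldsymbol\pi_l).
\]
As all ranks lie in $[0,J]$, it follows that, for every $M$,
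\begin{equation}
\tfrac12I(M)\le\max_aET(M,a)\le J\,I(M). \tag{A.11}
\end{equation}

Both $M_a$ and the rankings depend on $a$ only through the signs of $Cn^2$ linear functions. So there are at most $n^C$ distinct statistics $T(M,a)$ in (3.2). Each is a sum of independent bounded terms, one per pair. By Hoeffding's inequality, $Z\equiv\max|T-ET|$ satisfies $\|Z\|_2\le C\sqrt{n\log n}$. By (3.2) and (A.11), $I(\hat M)\le2J\,I(M_\alpha)+4Z$. With (A.10),
\begin{equation}
\|I(\hat M)\|_2\le C\sqrt{n\log n}. \tag{A.12}
\end{equation}

\emph{Verification of (A.9).} Write $s\equiv\pi_0+\pi_d$. For a fixed pairing $M$, the conditional mean of $\tilde p_i-p(X_i)$ in (3.3) is
\[
\frac{(p-\hat p)(s-\hat s)}{\hat s}(X_i)+O(\|\boldsymbol\pi_i-\boldsymbol\pi_{i^*}\|_{\ell_1}),
\]
and $\tilde p_i$ is independent of $D_i$. Also, $nP_n\{g(\tilde p-p)\}$ is a sum of independent bounded pair terms. Apply Hoeffding's inequality to all the candidate pairings. For the selected one,
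\[
|P_n\{g(\tilde p-p)\}|\le C\sum_{j=0,d}P_n(\hat\pi_j-\pi_j)^2+C\,I(\hat M)/n+Z_g,\qquad\|Z_g\|_2\le C\sqrt{\log n/n}.
\]

Now remove the conditioning. By the least squares property, $P(\hat\pi_j-\pi_j)^2$ is at most twice the largest deviation between the empirical and population squared losses over $\Pi_j$. By Lemma 1(a), its $L^2$ norm is at most $Cn^{-1/2}$. The same holds for $P_n(\hat\pi_j-\pi_j)^2$, since this average uses independent observations. Together with (A.12), this gives (A.9) with $\rho=C\sqrt{\log n/n}$. Lemma 2 completes the proof. \hfill$\square$

\head{Proof for Theorem 3}

Condition on the covariates and fix $j\in\{0,d\}$. Write $\pi\equiv Ey$, $e\equiv y-\pi$ and $\ell\equiv\lceil\log_2N\rceil+1$. Here $\|\cdot\|$ is the Euclidean or operator norm. Note that $|\mathcal A|\le N^C$.

\emph{Effective dimension.} Fix $a$. For each $k\ne j$, sort the subjects by $(W_{ji}-W_{ki})'a$ in decreasing order. For any $\varepsilon$, those who prefer $j$ to $k$ form an initial segment. An initial segment is a disjoint union of at most $\ell$ dyadic blocks of positions, and each position lies in $\ell$ dyadic blocks.

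Let $\Phi$ have one column for each choice of a dyadic block from each of the $J$ orders, equal to the indicator of the intersection of these blocks. This is the range-tree decomposition (Bentley 1980). Then $\|\Phi\|_F^2\le N\ell^J$, and $Q_a(\varepsilon)=\Phi z(\varepsilon)$ for a zero-one vector with $\|z(\varepsilon)\|^2\le\ell^J$. So $K_a=\Phi\Sigma\Phi'$, where $\Sigma\equiv\int zz'd\Lambda$ has trace at most $\ell^J$.

Let $\kappa_i$ be the eigenvalues of $K_a$. Then $\sum_i\sqrt{\kappa_i}$ is the nuclear norm of $\Phi\Sigma^{1/2}$, which is at most $\|\Phi\|_F\|\Sigma^{1/2}\|_F\le\sqrt N\ell^J$. Use $\kappa_i/(\kappa_i+\lambda)\le\sqrt{\kappa_i/\lambda}$ and $\sqrt{N/\lambda}=\lambda^2$. Also $A_a\preceq K_a/\lambda$, so the diagonal entries of $A_a$ are at most $1/\lambda$. This gives
\begin{equation}
0\preceq A_a\preceq I,\qquad\|A_a\|_F^2\le\mathrm{tr}A_a\le\ell^J\lambda^2,\qquad\|\Delta_a\|_F^2\le\ell^J\lambda. \tag{A.13}
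\end{equation}

\emph{Approximation.} The ridge identity gives
\[
R(a)\equiv\pi'(I-A_a)\pi=\min_{f\in L^2(\Lambda)}\Big\{\Big\|\pi-\int Q_af\,d\Lambda\Big\|^2+\lambda\int f^2d\Lambda\Big\}.
\]
Take $a_0\in\mathcal A$ with the same sign pattern as $\alpha$. Each of the $J$ comparisons of a given subject differs between $a_0$ and $\alpha$ with $\Lambda$-probability at most $1/N$. Take $f=dF/d\Lambda$, so that $\pi=\int Q_\alpha f\,d\Lambda$ and $\int f^2d\Lambda\le1+\eta$. The Cauchy--Schwarz inequality in each coordinate gives
\begin{equation}
R(a_0)\le(1+\eta)(J+\lambda). \tag{A.14}
\end{equation}

\emph{Selection.} Drop the subscript $a$, and put $b\equiv(I-A)\pi$ and $M\equiv\Delta-A-\Delta A$. Then $\|b\|^2\le R(a)$, and the criterion in (3.5) equals
\begin{equation}
\|e\|^2+R(a)+\pi'\Delta b+e'\{(2I+\Delta)b+(I-A)\Delta\pi\}+e'Me. \tag{A.15}
\end{equation}
By (A.13), $\|\Delta\pi\|^2\le\ell^J\lambda$, $\|M\|_F\le3\ell^{J/2}\lambda$ and $\|M\|\le3$. The diagonal of $M$ is $-\Delta^2$, so $|Ee'Me|\le\ell^J\lambda$.

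For independent bounded centered entries, the Hanson--Wright inequality (Rudelson and Vershynin 2013) states that
\[
P\{|e'Me-Ee'Me|>C(\|M\|_F\sqrt t+\|M\|t)\}\le2e^{-t}.
\]
Apply it, and Hoeffding's inequality for the linear term, to all $a\in\mathcal A$ with $t=C\ell$. With probability at least $1-N^{-2}$, the last three terms of (A.15) then total at most $R(a)/2+C\ell^J\lambda$ in absolute value, for every $a\in\mathcal A$. On this event, (A.14) gives
\begin{equation}
R(\hat a)\le3R(a_0)+C\ell^J\lambda\le C\ell^J\lambda. \tag{A.16}
\end{equation}

\emph{Verification of (A.9).} Fix $g$. Let $z_i$ be $g(X_i,D_i)$ times the partial derivative of $\bar p$ in its argument $j$, evaluated at $(\pi_0(X_i),\pi_d(X_i))$. The $z_i$ are independent and bounded. Put $\tilde z\equiv z-Ez$. The same two inequalities and (A.13) show that, with probability at least $1-N^{-2}$, for all $a\in\mathcal A$,
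\[
e'A_ae+\tilde z'A_a\tilde z\le C\ell^J\lambda^2,\qquad|(Ez)'A_ae|\le C\sqrt{N\ell}.
\]
At $a=\hat a$ we have $\tilde\pi_j-\pi=Ae-b$. Also $|\tilde z'Ae|\le(\tilde z'A\tilde z\cdot e'Ae)^{1/2}$ and $\|Ae\|^2\le e'Ae$. With (A.16),
\[
|z'(\tilde\pi_j-\pi)|\le C(\sqrt{N\ell^J\lambda}+\sqrt{N\ell}+\ell^J\lambda^2),\qquad\|\tilde\pi_j-\pi\|^2\le C\ell^J\lambda^2.
\]
Use these bounds for $j=0,d$ in a first-order Taylor expansion of $\bar p$, whose remainder is quadratic. They give
\[
|P_N\{g(\tilde p-p)\}|\le C(\ell^{J/2}N^{-2/5}+\ell^JN^{-3/5})\le C\ell^{J/2}N^{-2/5}
\]
with probability at least $1-4N^{-2}$. The left side is always bounded, so (A.9) holds and Lemma 2 applies. \hfill$\square$

\head{Proof for Theorem 4}

Write $\beta\equiv\beta_d$, $e\equiv D_d-p$ and $r\equiv p-\hat p$. By (2.1), $p$ agrees almost surely with a member of $\mathcal G$. All bounds are uniform over the model. Note that $n^{-1/2-\iota}\sqrt N\log N\to0$.

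\emph{First stage.} Let $\mathcal E$ be the event that $|(P_I-P)f|\le n^{-1/4}/4$ for all $f=S(D_d-g_1)^2$ and $f=S(g_1-g_2)^2$, with $g_1,g_2\in\mathcal G$. Lemma 1(a) and the bounded differences inequality give $P(\mathcal E^c)\le Ce^{-c\sqrt n}$.

The excess population loss of $g$ is $P\{S(g-p)^2\}$. So on $\mathcal E$,
\[
P(Sr^2)\le n^{-1/4}/2,\qquad p\in\hat{\mathcal G},\qquad\sup_{g\in\hat{\mathcal G}}P\{S(g-\hat p)^2\}\le2n^{-1/4}.
\]
On $\mathcal E$, moreover, $P(Sr^2)$ is at most the supremum of $|(P_I-P)[S\{(D_d-g)^2-e^2\}]|$ over those $g$ with $P\{S(g-p)^2\}\le n^{-1/4}$. Apply Lemma 1(b) to this class. Apply it also, given block $I$, to the two averages in $H_b(m)$, which have the same expectation for each $g$. This yields
\begin{equation}
\|1_{\mathcal E}P(Sr^2)\|_2+\|1_{\mathcal E}H_b(m)\|_2\le Cn^{-1/2-\iota}. \tag{A.17}
\end{equation}
The choice $G_i=m(X_i)$ is feasible in (3.6). So the minimizer satisfies
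\begin{gather}
H_b(G)\le H_b(m)+4/(\sqrt N\log N), \tag{A.18}\\
P_b\{S(G-\hat m)^2\}\le P_b\{S(m-\hat m)^2\}+(\sqrt N\log N)H_b(m). \tag{A.19}
\end{gather}

\emph{Remainder.} With $\zeta\equiv Se(Y-G-\beta e)$,
\[
S(D_d-\hat p)\{Y-G-\beta(D_d-\hat p)\}=\zeta+Sr(Y-G)-2\beta Ser-\beta Sr^2.
\]
On $\mathcal E$ we have $p\in\hat{\mathcal G}$, and hence
\[
|P_b\{Sr(Y-G)\}|\le H_b(G)+|(P_b-P_{II})(SrY)|.
\]
Given block $I$, each of $(P_b-P_{II})(SrY)$, $P_b(Ser)$ and $(P_b-P)(Sr^2)$ has mean zero and variance at most $CP(Sr^2)/n$. By (A.17) and (A.18), the average of the three remainder terms has $L^2$ norm $o(N^{-1/2})$ on $\mathcal E$. Its fourth moment is bounded, so the contribution of $\mathcal E^c$ is negligible.

Given block $I$, the mean of $P_w\{S(D_d-\hat p)^2\}$ is $Eh+P(Sr^2)\ge c_0$. So the guard in (3.7) is active with exponentially small probability, and $\hat h-Eh\to^p0$. Consequently
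\begin{equation}
\|\hat h(\hat\beta_d-\beta)-P_w\zeta\|_2=o(N^{-1/2}). \tag{A.20}
\end{equation}

\emph{Main term.} Condition on blocks $I$ and $II$. The $G_i$ of a working block then depend only on that block's $(X_i,S_i)$. Given these, the $\zeta_i$ are independent, with bounded fourth moments and means
\[
a_i\equiv S_ip(X_i)\{1-p(X_i)\}\{\mu_d(X_i)-\beta\}.
\]
The $a_i$ are iid and bounded, and $Ea_i=0$ by (1.1). Hence the $\zeta_i$ are centered and uncorrelated.

Splitting $\zeta_i=a_i+(\zeta_i-a_i)$ shows that the block statistics $\sqrt nP_b\zeta$ have bounded fourth moments. They are iid over $b$, with mean zero and variance $\Sigma\equiv E(P_b\zeta^2|I,II)\le C$. Thus $\|P_w\zeta\|_2\le CN^{-1/2}$, and (A.20) gives (i).

If $Var(Y|X,D)\ge c_0$, then $\Sigma\ge c_0E(Se^2)\ge c_0^2$. The Berry--Esseen theorem over the $B\to\infty$ blocks gives $\sqrt{nB}P_w\zeta/\Sigma^{1/2}\to^dN(0,1)$, uniformly. Chebyshev's inequality over the blocks gives $P_w\zeta^2-\Sigma\to^p0$. Also
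\[
|\hat\zeta-\zeta|\le CS\{|r|(1+|Y|)+|\hat\beta_d-\beta|\},
\]
so $P_w\hat\zeta^2-\Sigma\to^p0$. With (A.20), this proves (ii).

Under the assumption in (iii), (A.17) and (A.19) give $E\,P_b\{S(G-m)^2\}\to0$. Given the auxiliary blocks and all $(X_i,S_i)$, the terms $S_ie_i\{G_i-m(X_i)\}$ are independent and centered. Hence $P_w\{Se(G-m)\}=o_p(N^{-1/2})$, and $G$ may be replaced by $m$ in (A.20). Since $nB/N\to1$ and $\hat h-Eh\to^p0$, this proves (iii). \hfill$\square$

\bigskip
\begin{center}{\Large REFERENCES}\end{center}

Barron, A.R., 1993, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Transactions on Information Theory 39, 930-945.

Bentley, J.L., 1980, Multidimensional divide-and-conquer, Communications of the ACM 23, 214-229.

Chazelle, B. and E. Welzl, 1989, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete and Computational Geometry 4, 467-489.

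Derumigny, A. and J. Schmidt-Hieber, 2023, On lower bounds for the bias-variance trade-off, Annals of Statistics 51, 1510-1533.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar, 2024, Contamination bias in linear regressions, American Economic Review 114, 4015-4051.

Gu, Y., 2026, Optimal use of a black-box learner in semiparametric estimation, arXiv:2607.21541.

Han, A.K., 1987, Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator, Journal of Econometrics 35, 303-316.

Hirano, K., G.W. Imbens and G. Ridder, 2003, Efficient estimation of average treatment effects using the estimated propensity score, Econometrica 71, 1161-1189.

Ingster, Yu.I., 1987, Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics, Theory of Probability and Its Applications 31, 333-337.

Kline, P., R. Saggio and M. S{\o}lvsten, 2020, Leave-out estimation of variance components, Econometrica 88, 1859-1898.

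Lee, M.J., 2023, Subsample least squares estimator for heterogeneous effects of multiple treatments with any outcome variable, arXiv preprint.

Matou\v sek, J., 1999, Geometric discrepancy: an illustrated guide, Springer.

O'Donnell, R., 2014, Analysis of Boolean functions, Cambridge University Press.

Pakes, A. and J. Porter, 2024, Moment inequalities for multinomial choice with fixed effects, Quantitative Economics 15, 1-25.

Robins, J.M., S.D. Mark and W.K. Newey, 1992, Estimating exposure effects by modelling the expectation of exposure conditional on confounders, Biometrics 48, 479-495.

Robins, J.M. and Y. Ritov, 1997, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Statistics in Medicine 16, 285-319.

Robins, J.M., E. Tchetgen Tchetgen, L. Li and A. van der Vaart, 2009, Semiparametric minimax rates, Electronic Journal of Statistics 3, 1305-1321.

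Rubin, D.B., 2008, For objective causal inference, design trumps analysis, Annals of Applied Statistics 2, 808-840.

Rudelson, M. and R. Vershynin, 2013, Hanson--Wright inequality and sub-gaussian concentration, Electronic Communications in Probability 18, no.\ 82.

van der Vaart, A.W. and J.A. Wellner, 1996, Weak convergence and empirical processes, Springer.

Wang, Y. and R.D. Shah, 2024, Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders, Annals of Statistics 52, 1978-2003.

Xu, M. and T. Otsu, 2022, Isotonic propensity score matching, arXiv preprint.

\end{document}
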